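# A short proof of the asymptotic theory for nonparametric regression with autoregressive and moving average errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Zheng, Cui and Wu estimate a smooth regression function and the parameters of its ARMA errors together, by spline least squares. They establish consistency, the optimal $L_2$ rate for the function, and asymptotic normality for the ARMA parameters. We give a short, self-contained proof of these results. Its main step is a second-moment bound for the errors projected on a low-dimensional space. This bound compares the criterion, and its gradient, with those available when the regression function is known. No exponential inequality or joint Taylor expansion is needed. We assume that the errors are independent of the covariates and follow an identifiable, causal and invertible ARMA model whose innovations are i.i.d. with finite variance. The spline dimension has the usual order for smoothness greater than $1/2$. The results for the ARMA parameters need no further condition on the design. Those for the regression function also use stationarity, summable $\beta$-mixing coefficients and an eigenvalue bound.

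**Keywords** ARMA errors · oracle efficiency · projection · splines

## 1 Introduction

Regression with autoregressive and moving average (ARMA) errors separates the effect of a covariate from the serial dependence that remains in a response. Its least squares theory for a linear mean goes back to Pierce (1971). When the form of the mean is unknown, one is led to the model

$$Y_t=g_0(X_t)+\epsilon_t,\qquad t=1,\dots,n, \tag{1}$$

with $g_0$ smooth and $\{\epsilon_t\}$ an ARMA process independent of $\{X_t\}$. A basic question is whether the ARMA parameters can be estimated as well as if $g_0$ were known.

Several versions of this question have been studied. Truong and Stone (1994) treated autoregressive errors by local polynomial methods. Liu et al. (2010) estimated a nonparametric transfer function jointly with the ARMA parameters, and Liu (2007) presented a spline approach to that model. Lei et al. (2016) used a Whittle likelihood in a semivarying coefficient model. Shao and Yang (2017) proved oracle efficiency of ARMA estimates computed after removing a spline trend.

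The closest work is Zheng et al. (2024), whose theorems we reprove. They minimize one sum of squares over both the spline coefficients and the ARMA parameters, under a dependent random design. The difficulties are that the dimension grows with $n$ and that the criterion is not convex. Following Davis and Dunsmuir (1997), they expand the residuals to second order in all parameters and pass through three approximating criteria. Their probability bounds come from the Bernstein inequality of Merlevède et al. (2011). The argument uses four propositions and seven lemmas, proved in a supplement. We know of no other proof of their theorems.

Our proof starts from a geometric observation. If there are $J$ splines, the vector of differences between $g_0$ and any spline at the design points lies in one subspace of dimension at most $J+1$. This subspace depends neither on the errors nor on the ARMA parameters. A trace calculation then shows that fitting the spline changes the criterion, and its gradient in the ARMA parameters, by only $O_p(J)$. Since $J=o(\sqrt n)$, the problem reduces to ordinary ARMA estimation in fixed dimension. The dependence of the covariates enters once, in a variance calculation for the Gram matrix.

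Three ingredients are standard. The trace bound for projected dependent noise is familiar in least squares theory (see, e.g., Caron et al. 2021). The fixed-dimensional ARMA argument is classical (Hannan 1973; Brockwell and Davis 1991). Controlling a Gram matrix through second moments follows Newey (1997), and Chen and Christensen (2015) give sharper bounds under mixing. We prove the versions we need. The simplification comes from the uniform comparison in Proposition 1.

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. The Appendix contains all proofs. As the criterion is unchanged, we refer to Zheng et al. (2024) for numerical studies.

## 2 Model setup and estimation method

For $\eta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)^\top$, write

$$\phi(z)=1-\sum_{i=1}^p\phi_iz^i,\qquad \theta(z)=1+\sum_{j=1}^q\theta_jz^j,\qquad a_\eta(z)=\frac{\phi(z)}{\theta(z)}=\sum_{j\ge0}a_j(\eta)z^j .$$

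An asterisk marks true values. The errors are the stationary solution of

$$\phi_*(B)\epsilon_t=\theta_*(B)\zeta_t, \tag{2}$$

where $B$ is the backshift operator.

The covariates take values in $[0,1]$. Let $\mathbf B(x)\in\mathbb R^J$ be the vector of normalized B-splines of order $\kappa$ on nonrandom knots with bounded mesh ratio. Its entries are nonnegative and sum to one. Let $\beta_*$ minimize $\|g_0-\beta^\top\mathbf B\|_\infty$, and call the minimum $\Delta$. Put $\mathbf W_t=\mathbf B(X_t)$, and let $W$ be the $n\times J$ matrix with rows $\mathbf W_t^\top$. The vectors $Y,g,\epsilon\in\mathbb R^n$ have entries $Y_t$, $g_0(X_t)$, $\epsilon_t$.

For $\xi=(\beta,\eta)$, the residuals $\zeta_t(\xi)$ are obtained by applying the ARMA recursion to $Y_t-\beta^\top\mathbf W_t$, with zero initial values. Let $L$ be the $n\times n$ shift matrix, so that $L(v_1,\dots,v_n)^\top=(0,v_1,\dots,v_{n-1})^\top$. The recursion reads $\theta(L)\zeta(\xi)=\phi(L)(Y-W\beta)$. The criterion of Zheng et al. (2024) is therefore exactly

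$$\mathcal L_n(\beta,\eta)=\sum_{t=1}^n\zeta_t^2(\xi)=(Y-W\beta)^\top M_\eta(Y-W\beta),\qquad M_\eta=a_\eta(L)^\top a_\eta(L). \tag{3}$$

If $g_0$ were known, one would instead minimize the *oracle criterion*

$$S_n(\eta)=\epsilon^\top M_\eta\epsilon .$$

Fix any compact set $K\subset\mathbb R^{p+q}$, with $\eta_*$ in its interior, such that $\phi(z)\theta(z)\ne0$ for all $\eta\in K$ and $|z|\le1$. Under Condition (A2) below, a small closed ball about $\eta_*$ is one such set. Let $\hat\xi=(\hat\beta,\hat\eta)$ be any measurable minimizer of $\mathcal L_n$ over $\mathbb R^J\times K$, and put $\hat g=\hat\beta^\top\mathbf B$. The minimum is attained: $\mathcal L_n$ is continuous in $(W\beta,\eta)$ and, by Lemma 1, tends to infinity with $\|W\beta\|$ uniformly on $K$.

## 3 Asymptotic Properties

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$, $\xi$ or the data. We use the following conditions.

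**(A1)** For some $\alpha>1/2$, we have $\Delta\le CJ^{-\alpha}$ and $J\asymp n^{1/(2\alpha+1)}$.

**(A2)** The polynomials $\phi_*$ and $\theta_*$ are coprime and do not vanish on $|z|\le1$. The orders are not both overstated, that is, $\deg\phi_*=p$ or $\deg\theta_*=q$.

**(A3)** The $\zeta_t$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and $\{\epsilon_t\}$ is independent of $\{X_t\}$.

**(A4)** The sequence $\{X_t\}$ is strictly stationary with marginal law $P_X$, and its $\beta$-mixing coefficients satisfy $\sum_k\beta_X(k)<\infty$. The matrix
$$\Gamma=E\big[(a_{\eta_*}(B)\mathbf W_t)(a_{\eta_*}(B)\mathbf W_t)^\top\big]$$
has smallest eigenvalue at least $c/J$.

*Remark 1* These conditions hold in the setting of Zheng et al. (2024), whose conditions are labelled (C1)–(C4).

- They take the same $J$, and assume in (C1) a bounded derivative of integer order $\alpha\ge2$. From this they obtain $\Delta\le CJ^{-\alpha}$, the standard bound for splines of order $\kappa\ge\alpha$ (de Boor 1978).
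- Condition (A2) is their (C2) with the convention on ARMA orders written out. The convention is implicit in their statement, since without it the matrix $\Sigma$ that they invert is singular (see the note after Lemma 2).
- Condition (A3) drops their Bernstein moment condition. It admits the $t_3$ innovations used in their simulations.
- Condition (A4) keeps their eigenvalue bound and weakens their mixing rate $2\exp(-d_1k^{\gamma_1})$ to summability.

**Theorem 1** *Suppose (A1)–(A3) hold. Then $\hat\eta\to_p\eta_*$, and with probability tending to one $\hat\xi$ is a local minimizer of $\mathcal L_n$ on $\mathbb R^{J+p+q}$. If (A4) also holds, then $\|\hat\beta-\beta_*\|=O_p(Jn^{-1/2})$, and hence $\|\hat\xi-\xi_*\|\to_p0$.*

Thus $\hat{\mathbf h}=\hat\xi-\xi_*$ is a local minimizer of the kind asserted in Theorem 1 of Zheng et al. (2024). The same proof gives their rate for the regression function.

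**Corollary 1** *Under (A1)–(A4),*
$$\int(\hat g-g_0)^2\,dP_X=O_p\big(n^{-2\alpha/(2\alpha+1)}\big)\qquad\text{and}\qquad\|\hat g-g_0\|_\infty\to_p0 .$$

To describe the limit law of $\hat\eta$, define
$$Q_t=\big(\phi_*^{-1}(B)\zeta_{t-1},\dots,\phi_*^{-1}(B)\zeta_{t-p},\ \theta_*^{-1}(B)\zeta_{t-1},\dots,\theta_*^{-1}(B)\zeta_{t-q}\big)^\top,\qquad \Sigma=E[Q_tQ_t^\top].$$

**Theorem 2** *Under (A1)–(A3), the matrix $\Sigma$ is positive definite and*
$$\sqrt n\,(\hat\eta-\eta_*)\to_d N(0,\sigma^2\Sigma^{-1}).$$
*Moreover, if $\tilde\eta$ minimizes the oracle criterion $S_n$ over $K$, then $\hat\eta-\tilde\eta=O_p(J/n)$.*

*Remark 2* The conclusions do not depend on which consistent local minimizer is chosen. Under the stated conditions, they hold for every estimator that is a local minimizer of $\mathcal L_n$ with probability tending to one and whose ARMA component is consistent. This includes the estimator constructed by Zheng et al. (2024). The justification is at the end of Appendix A.

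## 4 Concluding remarks

The proof separates the roles of the two sequences in (1). Independence of the errors and the covariates makes the cost of fitting $J$ coefficients $O_p(J)$ for every design, and this gives oracle efficiency. Mixing and the eigenvalue bound serve only to turn the error at the design points into errors in $\beta$ and in $L_2(P_X)$. Independence is essential to the argument, so it does not cover lagged responses as covariates.

## Appendix

### A. The main results and proofs

We use two classical limit theorems for a strictly stationary ergodic sequence $\{V_t\}$.

- *Ergodic theorem.* If $E|V_1|<\infty$, then $n^{-1}\sum_{t=1}^nV_t\to EV_1$ in $L_1$.
- *Martingale central limit theorem* (Billingsley 1961). If $EV_1^2<\infty$ and $E[V_t\mid V_{t-1},V_{t-2},\dots]=0$, then $n^{-1/2}\sum_{t=1}^nV_t\to_dN(0,EV_1^2)$.

All derivatives are taken in $\eta$ with $\beta$ held fixed. The symbol $\partial$ stands for any partial derivative of order $0$, $1$ or $2$. By (3),

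$$M_\eta=\sum_{j,k\ge0}m_{jk}(\eta)U_{jk},\qquad m_{jk}=a_ja_k,\qquad U_{jk}=(L^j)^\top L^k,\qquad\|U_{jk}\|\le1. \tag{4}$$

Lemma 1, a consequence of Cauchy's estimate, provides $r\in(0,1)$ such that, for $\eta\in K$ and $v\in\mathbb R^n$,

$$|\partial m_{jk}(\eta)|\le Cr^{j+k},\qquad\|\partial M_\eta\|\le C,\qquad v^\top M_\eta v\ge c\|v\|^2. \tag{5}$$

Under (A2) and (A3), $\{\epsilon_t\}$ is a causal linear process with geometrically decreasing coefficients. It is therefore ergodic, and its autocovariances $\gamma(h)$ are absolutely summable. Condition (A1) gives

$$n\Delta^2=O(J),\qquad J=o(\sqrt n). \tag{6}$$

The main step compares $\mathcal L_n$ with $S_n$ on the set
$$\Xi_n=\{(\beta,\eta)\in\mathbb R^J\times K:\ \mathcal L_n(\beta,\eta)\le\mathcal L_n(\beta_*,\eta)\},$$
which contains both $\xi_*$ and $\hat\xi$.

**Proposition 1** *Under (A2) and (A3), there is a random variable $D_n$ with $ED_n\le C(J+n\Delta^2)$ such that, for all $(\beta,\eta)\in\Xi_n$,*
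$$\|W(\beta-\beta_*)\|^2+|\mathcal L_n(\beta,\eta)-S_n(\eta)|+\|\nabla\mathcal L_n(\beta,\eta)-\nabla S_n(\eta)\|\le D_n .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of $g$ and the columns of $W$. It has rank at most $J+1$ and is independent of $\epsilon$. The covariance matrix $\Omega$ of $\epsilon$ satisfies $\|\Omega\|\le\sum_{h\in\mathbb Z}|\gamma(h)|$. Hence
$$E\|\Pi U_{jk}\epsilon\|^2=E\operatorname{tr}\big(\Pi U_{jk}\Omega U_{jk}^\top\Pi\big)\le(J+1)\|\Omega\|\le CJ .$$
By Minkowski's inequality, the random variable
$$Z=\sum_{j,k\ge0}r^{j+k}\|\Pi U_{jk}\epsilon\|$$
satisfies $EZ^2\le CJ$. The rest of the proof is deterministic.

Take any $(\beta,\eta)\in\mathbb R^J\times K$ and put $d=g-W\beta$. Since $Y-W\beta=\epsilon+d$,
$$\mathcal L_n(\beta,\eta)-S_n(\eta)=d^\top M_\eta d+2d^\top M_\eta\epsilon .$$
Because $d=\Pi d$, (4) and (5) give
$$|d^\top(\partial M_\eta)\epsilon|=\Big|\sum_{j,k}\partial m_{jk}(\eta)\,d^\top\Pi U_{jk}\epsilon\Big|\le CZ\|d\| .$$
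We bound the quadratic term by (5), and use $2Z\|d\|\le\delta\|d\|^2+Z^2/\delta$ with a small fixed $\delta>0$. This yields

$$|\partial(\mathcal L_n-S_n)|\le C(\|d\|^2+Z^2),\qquad \mathcal L_n-S_n\ge c\|d\|^2-CZ^2. \tag{7}$$

Now let $(\beta,\eta)\in\Xi_n$. The vector $d_*=g-W\beta_*$ has $\|d_*\|^2\le n\Delta^2$. Applying the lower bound in (7) at $\beta$ and the upper bound at $\beta_*$, we get
$$c\|d\|^2-CZ^2\le\mathcal L_n(\beta,\eta)-S_n(\eta)\le\mathcal L_n(\beta_*,\eta)-S_n(\eta)\le C(n\Delta^2+Z^2).$$
Thus $\|d\|^2\le C(n\Delta^2+Z^2)$. Insert this in the upper bound in (7), and note that $W(\beta-\beta_*)=d_*-d$. The claim follows with $D_n=C(n\Delta^2+Z^2)$. □

The next proposition collects the classical facts about the oracle criterion. It involves neither splines nor covariates. Put $e_t(\eta)=a_\eta(B)\epsilon_t$ and $S(\eta)=Ee_t^2(\eta)$.

**Proposition 2** *Under (A2) and (A3), $S$ is twice continuously differentiable near $K$, and:*

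*(i) $\sup_K|\partial(n^{-1}S_n-S)|\to_p0$;*

*(ii) $\eta_*$ is the unique minimizer of $S$ on $K$, and $\nabla^2S(\eta_*)=2\Sigma$ is positive definite;*

*(iii) $n^{-1/2}\nabla S_n(\eta_*)\to_dN(0,4\sigma^2\Sigma)$.*

*Proof.* By Lemma 1, the series $e_t(\eta)=\sum_ja_j(\eta)\epsilon_{t-j}$ and its termwise derivatives up to order two converge in $L_2$, uniformly near $K$. This gives the smoothness of $S$ and justifies the differentiations below.

(i) We have $S=\sum_{j,k}m_{jk}\gamma(j-k)$ and $n^{-1}S_n=\sum_{j,k}m_{jk}\hat\gamma_{jk}$, where
$$\hat\gamma_{jk}=n^{-1}\sum_{\max(j,k)<t\le n}\epsilon_{t-j}\epsilon_{t-k}.$$
So by (5),
$$E\sup_K|\partial(n^{-1}S_n-S)|\le C\sum_{j,k}r^{j+k}E|\hat\gamma_{jk}-\gamma(j-k)| .$$
Each expectation on the right is at most $2\gamma(0)$ and tends to zero by the ergodic theorem. Dominated convergence gives (i).

(ii) For $x\in\mathbb R^{p+q}$, define the polynomial

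$$w_x(z)=\theta_*(z)\sum_{i=1}^px_iz^i+\phi_*(z)\sum_{j=1}^qx_{p+j}z^j. \tag{8}$$

Then $w_{\eta-\eta_*}=\phi_*\theta-\phi\theta_*$. By (2) and the definition of $Q_t$,
$$e_t(\eta)=\zeta_t-\frac{w_{\eta-\eta_*}(B)}{\phi_*(B)\theta(B)}\zeta_t,\qquad x^\top Q_t=\frac{w_x(B)}{\phi_*(B)\theta_*(B)}\zeta_t .$$
Since $w_x(0)=0$, both filtered terms involve only $\zeta_{t-1},\zeta_{t-2},\dots$. By Lemma 2, $w_x\ne0$ when $x\ne0$. Hence $S(\eta)>\sigma^2=S(\eta_*)$ for $\eta\ne\eta_*$, and $x^\top\Sigma x>0$ for $x\ne0$.

The derivatives of $a_\eta(z)$ in $\phi_i$ and $\theta_j$ are $-z^i/\theta(z)$ and $-z^j\phi(z)/\theta^2(z)$, so $\nabla e_t(\eta_*)=-Q_t$. As $a_0\equiv1$, the matrix $\nabla^2e_t(\eta_*)$ depends only on past errors and is independent of $\zeta_t$. Therefore
$$\nabla^2S(\eta_*)=2E[Q_tQ_t^\top]+2E[\zeta_t\nabla^2e_t(\eta_*)]=2\Sigma .$$

(iii) We have $S_n=\sum_{t=1}^n\bar e_t^{\,2}$, where $\bar e_t(\eta)=\sum_{j<t}a_j(\eta)\epsilon_{t-j}$. By Lemma 1, $\bar e_t(\eta_*)$ and $\nabla\bar e_t(\eta_*)$ are within $Cr^t$ in $L_2$ of $\zeta_t$ and $-Q_t$, respectively. The Cauchy–Schwarz inequality gives
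$$E\Big\|\nabla S_n(\eta_*)+2\sum_{t=1}^n\zeta_tQ_t\Big\|\le C\sum_{t\ge1}r^t<\infty .$$
The vector $Q_t$ is a function of the innovations before time $t$. So $\{\zeta_tQ_t\}$ is a stationary ergodic martingale difference sequence with covariance matrix $\sigma^2\Sigma$. Applying the martingale central limit theorem to each linear combination proves (iii). □

The last proposition is the only place where (A4) is used. Let $G=E[\mathbf W_t\mathbf W_t^\top]$.

**Proposition 3** *Suppose (A4) holds and $J=o(\sqrt n)$. With probability tending to one,*
$$cJ^{-1}\|b\|^2\le b^\top Gb\le2n^{-1}\|Wb\|^2\qquad\text{for all }b\in\mathbb R^J .$$

*Proof.* Minkowski's inequality and stationarity give $b^\top\Gamma b\le\big(\sum_j|a_j(\eta_*)|\big)^2\,b^\top Gb$. With (A4), this proves the first inequality.

The function $f(x,y)=(\mathbf B(x)^\top\mathbf B(y))^2$ takes values in $[0,1]$, and $\iint f\,dP_X\,dP_X=\|G\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. For $s\ne t$, the law of $(X_s,X_t)$ is within $\beta_X(|s-t|)$ of $P_X\otimes P_X$ in total variation. Hence
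$$E\|n^{-1}W^\top W-G\|_F^2=\frac1{n^2}\sum_{s,t=1}^n\big(Ef(X_s,X_t)-\|G\|_F^2\big)\le\frac1n\Big(1+2\sum_{k\ge1}\beta_X(k)\Big).$$
Thus $\|n^{-1}W^\top W-G\|=O_p(n^{-1/2})=o_p(1/J)$. With probability tending to one, this is less than half the smallest eigenvalue of $G$, which gives the second inequality. □

**Proof of Theorem 1 and Corollary 1.** By (6) and Markov's inequality, $D_n=O_p(J)$. Proposition 1, applied at $\hat\xi$ and at $\xi_*$, gives
$$S_n(\hat\eta)\le\mathcal L_n(\hat\xi)+D_n\le\mathcal L_n(\xi_*)+D_n\le S_n(\eta_*)+2D_n .$$
Dividing by $n$ and using Proposition 2(i), we get $S(\hat\eta)\le S(\eta_*)+o_p(1)$. The function $S$ is continuous on the compact set $K$ and has the unique minimizer $\eta_*$, so $\hat\eta\to_p\eta_*$. With probability tending to one, $\hat\eta$ is then interior to $K$, and $\hat\xi$ is an unconstrained local minimizer.

Now assume (A4) and put $b=\hat\beta-\beta_*$. By Propositions 1 and 3, with probability tending to one,
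$$cJ^{-1}\|b\|^2\le b^\top Gb\le2D_n/n=O_p(J/n).$$
Hence $\|b\|=O_p(Jn^{-1/2})=o_p(1)$, which completes the proof of Theorem 1. Furthermore,
$$\int(\hat g-g_0)^2\,dP_X\le2b^\top Gb+2\Delta^2=O_p(J/n),\qquad\|\hat g-g_0\|_\infty\le\|b\|+\Delta=o_p(1).$$
Since $J/n\asymp n^{-2\alpha/(2\alpha+1)}$, Corollary 1 follows. □

**Proof of Theorem 2.** By Theorem 1, $\nabla\mathcal L_n(\hat\xi)=0$ with probability tending to one. Proposition 1 and (6) then give

$$\nabla S_n(\hat\eta)=O_p(J)=o_p(\sqrt n). \tag{9}$$

With probability tending to one, the segment from $\eta_*$ to $\hat\eta$ lies in $K$, and
$$\nabla S_n(\hat\eta)-\nabla S_n(\eta_*)=nH_n(\hat\eta-\eta_*),\qquad H_n=\int_0^1n^{-1}\nabla^2S_n\big(\eta_*+s(\hat\eta-\eta_*)\big)\,ds .$$
By consistency and Proposition 2(i)–(ii), $H_n$ converges in probability to the positive definite matrix $2\Sigma$. So (9) and Proposition 2(iii) yield
$$\sqrt n(\hat\eta-\eta_*)=-(2\Sigma)^{-1}n^{-1/2}\nabla S_n(\eta_*)+o_p(1)\to_dN(0,\sigma^2\Sigma^{-1}).$$

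The oracle estimator $\tilde\eta$ is also consistent by Proposition 2(i)–(ii), so $\nabla S_n(\tilde\eta)=0$ with probability tending to one. The same expansion between $\tilde\eta$ and $\hat\eta$ gives $\nabla S_n(\hat\eta)=n(2\Sigma+o_p(1))(\hat\eta-\tilde\eta)$. By (9), $\hat\eta-\tilde\eta=O_p(J/n)$. □

It remains to justify Remark 2. Once $\hat\eta$ was known to be consistent, the proofs used only that $\hat\xi\in\Xi_n$ and $\nabla\mathcal L_n(\hat\xi)=0$ with probability tending to one. Every unconstrained local minimizer with $\eta\in K$ has both properties. Its gradient vanishes, and its $\beta$ component minimizes the convex function $\mathcal L_n(\cdot,\eta)$ globally.

### B. Preliminary lemmas

**Lemma 1** *There is $r\in(0,1)$ such that, for all $\eta$ in a neighbourhood of $K$, the coefficients of $z^j$ in $\partial a_\eta(z)$ and in $1/a_\eta(z)$ are at most $Cr^j$ in absolute value. Consequently (5) holds.*

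*Proof.* By compactness, there are $r\in(0,1)$ and a compact neighbourhood $K'$ of $K$ such that $\phi(z)\theta(z)\ne0$ for $\eta\in K'$ and $|z|\le1/r$. Each of $\partial a_\eta$ and $1/a_\eta$ is a polynomial in $(\eta,z)$ divided by a power of $\theta$ or by $\phi$. They are thus analytic in $z$ and uniformly bounded on this set, and Cauchy's estimate bounds their coefficients by $Cr^j$.

The product rule now gives the first bound in (5), and summing in (4) gives the second. Finally, $a_\eta(L)^{-1}=(1/a_\eta)(L)$ has norm at most $C\sum_jr^j$, which gives the third. □

**Lemma 2** *Under (A2), the polynomial $w_x$ in (8) is zero only if $x=0$.*

*Proof.* Write $w_x=\theta_*u+\phi_*v$, where $u$ and $v$ are the two sums in (8). If $w_x=0$, coprimality gives $u=h\phi_*$ and $v=-h\theta_*$ for some polynomial $h$. We have $\deg u\le p$ and $\deg v\le q$, while $\deg\phi_*=p$ or $\deg\theta_*=q$. So $h$ is constant. Since $h(0)=u(0)=0$, it follows that $u=v=0$. □

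If both orders are overstated, then $u=z\phi_*$ and $v=-z\theta_*$ define an $x\ne0$ with $w_x=0$. In that case $x^\top Q_t=0$ and $\Sigma$ is singular, as claimed in Remark 1.
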